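# The Bayes Risk of Convex Variational Inference in Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost when the posterior mean of a sparse linear model is replaced by the mean of its convex variational approximation. For every design and every log-concave super-Gaussian prior, the prediction risk of the variational mean is within a universal constant of the Bayes risk. So is the expected total variance that the approximation reports. The guarantee depends on how the marginal variances are computed. With $n$ unknowns and variance estimates of rank $k$, as in the Lanczos method, the worst-case risk ratio at a fixed point is of exact order $\sqrt{1+n-k}$. This includes a ratio of $\sqrt n$ for the posterior mode. Variances that are accurate to a factor of two keep the ratio bounded.

## 1. Introduction

Approximate Bayesian inference costs more than point estimation, and one would like to know what the extra work buys. Nickisch and Seeger (2009) proved that a widely used variational relaxation is convex for log-concave models, and gave a double loop algorithm for it. The inner loop computes a mean by solving a smoothed maximum a posteriori (MAP) problem. The outer loop computes Gaussian variances, which set the amount of smoothing. At large scale, these are replaced by low-rank estimates.

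We ask how the resulting mean compares with the exact posterior mean when the model is correct, and how this depends on the variances. Convexity does not settle the matter. The method fits one parameter per site to the data, and there may be far more sites than observations.

We prove that the relaxation loses at most a constant factor in prediction risk, with no condition on dimension, design or noise level. MAP estimation can lose a factor $\sqrt n$, and variance estimates of rank up to $\sqrt n$ do not improve this order.

Section 2 treats the exact relaxation and Section 3 treats approximate variances. Section 4 reviews earlier work, and Section 5 gives examples showing that the bounds are sharp. All proofs are in the Appendix.

## 2. Risk of the Convex Relaxation

We observe $y=Xu+\varepsilon$, where $u\in\mathbb R^n$, $X\neq0$ and $\varepsilon\sim N(0,I)$. Other noise levels reduce to this one by scaling. The prior is

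$$p(u)\propto e^{-V(u)},\qquad V(u)=\sum_{i=1}^qV_i(s_i),\qquad s=Bu,$$

where $B$ has rank $n$ and nonzero rows $b_i^\top$. The sites $e^{-V_i}$ are log-concave and super-Gaussian: each $V_i:\mathbb R\to\mathbb R$ is even, convex and nonconstant, and $x\mapsto V_i(\sqrt x)$ is concave. Examples are positive multiples of $|s|^p$ for $1\le p\le2$, of $\log\cosh s$, and of the Huber function. The Bayesian lasso and anisotropic total variation priors are covered.

Such a $V_i$ is differentiable away from zero. The function $\omega_i(x):=V_i'(\sqrt x)/\sqrt x$ is positive and nonincreasing, while $\sqrt x\,\omega_i(x)$ is nondecreasing. Equivalently,

$$\omega_i(x')\le\omega_i(x)\max\{1,\sqrt{x/x'}\}\qquad(x,x'>0).\tag{1}$$

The risk of an estimator is $R(\hat u):=\mathbb E\|X(\hat u-u)\|^2$, with $u$ drawn from the prior. Its minimum $R_*$, the Bayes risk, is attained by the posterior mean. The letters $c,C$ denote positive universal constants.

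### 2.1. The Relaxation and Its Fixed Points

Bounding each site below by a Gaussian of width $\gamma_i$ (Jaakkola, 1997; Girolami, 2001; Palmer et al., 2006) leads to the minimization of

$$\phi(\gamma)=\log|A|+\sum_ih_i(\gamma_i)+\min_u\big(\|y-Xu\|^2+s^\top\Gamma^{-1}s\big).$$

Here $\Gamma=\operatorname{diag}\gamma$, $A=X^\top X+B^\top\Gamma^{-1}B$ and $h_i(\gamma_i)=\sup_s(2V_i(s)-s^2/\gamma_i)$.

Given variances $z\succeq0$, the inner loop computes

$$\hat u\in\arg\min_u\ \tfrac12\|y-Xu\|^2+\Pi_z(u),\tag{2}$$

with the convex penalty

$$\Pi_z(u):=\sum_i\Big[V_i\big(\sqrt{z_i+s_i^2}\big)-V_i(\sqrt{z_i})\Big]=\frac12\sum_i\int_0^{s_i^2}\omega_i(z_i+x)\,dx.$$

It then sets

$$\mu=B\hat u,\qquad x_i=z_i+\mu_i^2,\qquad A=X^\top X+\sum_{i:\,x_i>0}\omega_i(x_i)\,b_ib_i^\top.\tag{3}$$

The outer loop replaces $z_i$ by $b_i^\top\Sigma b_i$, where $\Sigma=A^{-1}$. The Lanczos method uses $\Sigma=Q(Q^\top AQ)^{-1}Q^\top$ instead, with $Q\in\mathbb R^{n\times k}$. Both choices satisfy $\Sigma A\Sigma=\Sigma$.

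Accordingly, we call $(\hat u,\Sigma)$ a *fixed point of rank $k$* if $\Sigma\succeq0$ has rank $k$, (2) and (3) hold with $z_i=b_i^\top\Sigma b_i$, and $\Sigma A\Sigma=\Sigma$. Fixed points of rank zero are MAP estimates.

A fixed point exists for any prescribed range of $\Sigma$. To obtain one, minimize the coercive function

$$\|y-Xu\|^2+\operatorname{tr}X\Sigma X^\top+2\sum_iV_i\big(\sqrt{b_i^\top\Sigma b_i+s_i^2}\big)-\log|\Sigma|,\tag{4}$$

with the determinant taken on that range. For $k=n$, this is equivalent to minimizing $\phi$, since $\log|A|=\min_\Sigma(\operatorname{tr}A\Sigma-\log|\Sigma|-n)$. Whenever a fixed point is chosen for each $y$, we take the choice to be measurable.

### 2.2. A Dimension-Free Guarantee

**Theorem 1** *Let $N(\hat u,\Sigma)$ be the approximate posterior obtained by minimizing $\phi$. Then*

$$R(\hat u)\le C\,R_*.$$

*Moreover, $\operatorname{tr}X\Sigma X^\top\ge R_*/40$ for every $y$, and $\mathbb E\operatorname{tr}X\Sigma X^\top\le C\,R_*$.*

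The approximation thus reports the size of its own error correctly, up to a constant. By Markov's inequality,

$$\|X(u-\hat u)\|^2\le(40C/\eta)\operatorname{tr}X\Sigma X^\top$$

with probability at least $1-\eta$ under the model.

The proof excludes two failures. If many $z_i$ are too small, (2) shrinks too much, as MAP estimation does. If many are too large, (2) fits the noise. We control the first through the small eigenvalues of $\Sigma$. For the second, we show that large variances must be paid for by a large value of $\Pi_z(\hat u)$, which (2) keeps small.

## 3. The Price of Approximate Variances

### 3.1. Low-Rank Estimates

Let $\bar z$ be the variances of a full-rank fixed point for $X=0$, which is a fit to the prior alone, and put $W:=\Pi_{\bar z}$.

**Theorem 2** *For each $y$, let $(\hat u,\Sigma)$ be any fixed point of rank $k$. Then*

$$R(\hat u)\le C\sqrt{1+n-k}\;R_*.$$

*If instead $y=f+\varepsilon$ for an arbitrary fixed vector $f$, then for every $v\in\mathbb R^n$,*

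$$\mathbb E\|X\hat u-f\|^2\le\|Xv-f\|^2+C\Big(W(v)+\sqrt{(n-k)W(v)}+R_*\Big).$$

The range of $\Sigma$ may depend on the data in any way. The second inequality covers signals that are atypical for the prior. For Laplace sites, $W(v)$ grows only linearly in $v$, whereas the squared bias of a linear shrinkage rule grows quadratically.

### 3.2. Estimates with Bounded Relative Error

The next result does not require the algorithm to converge. Let $z^\circ$ be the variances of the exact relaxation for $y=0$.

**Theorem 3** *Start the double loop algorithm from $z^0$ with $\beta z^\circ\preceq z^0\preceq\bar z$, where $0<\beta\le1/2$. Let $\hat u_t,A_t$ be computed from $z^t$ by (2) and (3). Let each $z_i^{t+1}$ be any number within a factor two of $b_i^\top A_t^{-1}b_i$. Then $R(\hat u_t)\le C\,R_*$ for all*

$$t\ge\log_2n+\lceil\log_2\log_2(1/\beta)\rceil.$$

Any sufficiently small positive starting vector qualifies. The sampling estimator of Papandreou and Yuille (2011) needs one linear system per sample, and with $S$ samples each estimate is the true variance times a $\chi^2_S/S$ variable. Hence $S=O(\log(qt/\eta))$ samples per iteration give the required accuracy throughout $t$ iterations, with probability $1-\eta$.

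Together with the examples of Section 5, we obtain the following orders.

| variances | worst case of $R(\hat u)/R_*$ |
|---|---|
| none (MAP) | $\Theta(\sqrt n)$ |
| rank $k$, least favourable fixed point | $\Theta(\sqrt{1+n-k})$ |
| rank $k$, most favourable fixed point | $\Omega(\min\{n/k,\sqrt n\})$ |
| exact, or within a factor two | $\Theta(1)$ |

## 4. Related Work

Seeger (2010) and Seeger and Nickisch (2011) study the effect of low-rank variances on the double loop algorithm. Papandreou and Yuille (2011) observe that underestimation moves the criterion towards MAP estimation. We are not aware of an earlier risk bound that quantifies this effect.

The closest statistical guarantees concern super-Gaussian likelihoods with conjugate priors (Ghosh et al., 2022; Roy et al., 2025). They give parametric rates up to logarithmic factors. General variational theory also gives contraction rates (Alquier & Ridgway, 2020). Sharper comparisons with the exact posterior are known for other approximations when the posterior is nearly Gaussian (Katsevich & Rigollet, 2024) or the design has independent Gaussian entries (Qiu, 2023). Theorem 1 compares with the Bayes risk of the given model, which may be far smaller than $n$. It has no logarithmic loss and holds for every design.

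MAP estimates are optimal for a Bregman loss (Burger & Lucka, 2014), but they can differ greatly from posterior means (Lassas & Siltanen, 2004) and can be poor on draws from their own prior (Gribonval et al., 2012). Our results give the exact worst-case order of this loss for the present class. Dalalyan et al. (2018) prove oracle inequalities for exact tempered posterior means under Laplace priors.

Several tools are borrowed. For Laplace sites, our coordinates are those of Lewis (1978), and the square-root recursion in the proof of Theorem 3 follows Cohen and Peng (2015). Controlling noise by translating a prior is a PAC-Bayesian technique (Catoni, 2007; Dalalyan & Tsybakov, 2008). We also use a comparison theorem of Sellke (2024) and the van Trees inequality (Gill & Levit, 1995).

## 5. Examples

Simple models already give the lower bounds. Put $\kappa:=\min\{n/k,\sqrt n\}$, with $\kappa=\sqrt n$ for $k=0$.

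**Theorem 4** *Let $0\le k<n$.*

*(a) There is a Bayesian lasso model with one observation in which every choice of rank-$k$ fixed points has $R(\hat u)\ge c\,\kappa R_*$.*

*(b) There is a Bayesian lasso model in which some choice of rank-$k$ fixed points has $R(\hat u)\ge c\sqrt{1+n-k}\,R_*$.*

*(c) There is a one-dimensional total variation denoising model, with $X=I$, in which every choice of rank-$k$ fixed points has $R(\hat u)\ge c\sqrt\kappa\,R_*$.*

*(d) There is a model with super-Gaussian sites that are not log-concave, in which the global minimizer of $\phi$ has $R(\hat u)\ge c\sqrt n\,R_*$.*

By (a), no choice of Lanczos starting vector or preconditioner removes the loss at a fixed point. By (d), log-concavity is needed for the statistical guarantee, as it is for convexity.

## 6. Discussion

The convex relaxation is within a constant of Bayes optimal for prediction, and its variances are what separate it from MAP estimation. Rough estimates of all the variances suffice, while exact information on a small subspace does not.

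The results have three limits. First, our constants are crude: the proof gives about $5\cdot10^4$ for the risk ratio in Theorem 1, so the theorems describe scaling. Second, the loss is the error in $Xu$. This is the full reconstruction error in denoising, but we have no corresponding bound for unobserved linear functionals. Third, the likelihood is Gaussian, so classification is not covered.

## Appendix

### Normalization

Fixed points and risks are preserved by invertible linear changes of $u$, and by rescaling $b_i$ together with the argument of $V_i$. We may therefore assume that the fit to the prior has covariance $I$ and that $\|b_i\|=1$. Then $\bar z_i=1$, and with $c_i:=\omega_i(1)$,

$$\sum_ic_ib_ib_i^\top=I,\qquad\sum_ic_i=n,\qquad W(v)\le\tfrac12\|v\|^2.$$

Let $H=X^\top X$ have eigenvalues $\theta_j$, and put

$$d:=\operatorname{tr}H(H+I)^{-1}=\sum_j\frac{\theta_j}{1+\theta_j}.$$

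### Bounds for the Prior

For $u$ drawn from the prior, define $J:=\mathbb E[\nabla V\nabla V^\top]$ and

$$\tau_i(a):=\mathbb E[V_i(s_i+a)-V_i(s_i)],\qquad T(w):=\mathbb E[V(u+w)-V(u)]=\sum_i\tau_i(b_i^\top w).$$

The prior has exponential tails and $\nabla V$ grows at most linearly. This justifies the integrations by parts below.

**Lemma 1** *We have $J\preceq3I$. For all $a\in\mathbb R$ and $x>0$,*

$$\tau_i(a)\le\omega_i(x)\big(\sqrt x\,\min\{|a|,a^2\}+a^2/2\big).$$

*Proof.* The density $p_i$ of $s_i$ is even and log-concave. Let $\bar p=\max_ip_i(0)$. The function $\tau_i$ is even, and for $a\ge0$,

$$\tau_i'(a)=\int_0^\infty V_i'(s)\,[p_i(s-a)-p_i(s+a)]\,ds.$$

The bracket is nonnegative. Its integral is $\Pr(|s_i|\le a)\le\min\{1,2\bar pa\}$, and its integral against $s$ is $a$. By (1), $V_i'(s)\le\omega_i(x)(\sqrt x+s)$. Hence

$$\tau_i(a)\le\omega_i(x)\big(\sqrt x\,\min\{|a|,\bar pa^2\}+a^2/2\big).$$

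Taking $x=1$ gives $T(w)\le(\bar p+\frac12)\|w\|^2$.

For $\xi=V(u+tw)-V(u)$ we have $\mathbb Ee^{-\xi}=1$, so $T(tw)=\mathbb E[\xi+e^{-\xi}-1]$. The integrand is nonnegative. Dividing by $t^2$ and applying Fatou's lemma as $t\to0$ gives $J\preceq(2\bar p+1)I$.

Integration by parts gives

$$2p_i(0)=\mathbb E[\operatorname{sgn}(s_i)\,b_i^\top\nabla V]\le(b_i^\top Jb_i)^{1/2}.$$

Thus $4\bar p^2\le2\bar p+1$, so $\bar p<1$, and both claims follow. ∎

**Lemma 2** *Under the prior, $\mathbb E[uu^\top]\preceq10I$.*

*Proof.* We use the following result of Sellke (2024, Theorem 2.10(c)). Suppose that each $e^{-\tilde V_i}$ is proportional to a bounded mixture of centered Gaussian densities with absolutely continuous mixing law, and that $V_i-\tilde V_i$ is even and nondecreasing on $[0,\infty)$. Then every symmetric convex set has at least as much mass under $p$ as under $\tilde p\propto\exp(-\sum_i\tilde V_i(b_i^\top u))$. Applied to slabs, this shows that the covariance of $p$ is at most that of $\tilde p$.

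Take $\tilde V_i(s)=c_i\sqrt{1+s^2}$. By (1), $V_i'(s)\ge c_i\min\{s,1\}\ge\tilde V_i'(s)$ for $s>0$. The mixture representation is

$$e^{-\tilde V_i(s)}=\int_0^\infty e^{-\lambda(1+s^2)/2}\,\frac{c_i\,e^{-c_i^2/(2\lambda)}}{\sqrt{2\pi\lambda^3}}\,d\lambda.$$

Now work under $\tilde p$, augmented by these variables $\lambda_i$. Given $u$, they are independent with means $c_i/\sqrt{1+s_i^2}$. Given $\lambda$, we have $u\sim N(0,M)$, where $M=(\sum_i\lambda_ib_ib_i^\top)^{-1}$.

Let $K$ be the largest eigenvalue of the covariance $\mathbb EM$, with unit eigenvector $e$. Changing $\lambda_i$ only rescales $Mb_i$, so $a_i:=b_i^\top Me/b_i^\top Mb_i$ does not depend on $\lambda_i$. Using $\mathbb E[s_i^4|\lambda]=3(b_i^\top Mb_i)^2$ and then Cauchy–Schwarz,

$$K=\sum_i\mathbb E[\lambda_i(b_i^\top Me)^2]=\frac13\sum_i\mathbb E[\lambda_ia_i^2s_i^4]=\frac13\sum_ic_i\,\mathbb E\frac{a_i^2s_i^4}{\sqrt{1+s_i^2}}\ge\frac13\sum_ic_i\frac{(\mathbb E[a_is_i^2])^2}{\mathbb E\sqrt{1+s_i^2}}.$$

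Here $\mathbb E[a_is_i^2]=K\,b_i^\top e$ and $\mathbb E\sqrt{1+s_i^2}\le\sqrt{1+K}$. Therefore $K\le3\sqrt{1+K}$, which gives $K<10$. ∎

**Lemma 3** *We have $d/3\le R_*\le10d$.*

*Proof.* The score $g=X^\top\varepsilon-\nabla V(u)$ has covariance $H+J$. For the posterior mean $\bar u$, integration by parts gives $\mathbb E[(\bar u-u)g^\top]=I$. By Cauchy–Schwarz, the error covariance is at least $(H+J)^{-1}\succeq\frac13(H+I)^{-1}$.

Conversely, the linear estimator $(H+I)^{-1}X^\top y$ has error $(H+I)^{-1}(X^\top\varepsilon-u)$. By Lemma 2, its error covariance is at most $10(H+I)^{-1}$. ∎

**Lemma 4** *For fixed $v$, the variable*

$$G_v:=\sup_w\Big\{\varepsilon^\top X(w-v)-\tfrac12\|X(w-v)\|^2-T(w/40)\Big\}$$

*satisfies $2\,\mathbb EG_v\le16001\,d$.*

*Proof.* Rotate the observations so that the nonzero rows of $X$ are orthogonal, with squared norms $\theta_j$. A row with $16000\,\theta_j>1$ contributes at most $\varepsilon_j^2/2$ to the first two terms. Let $\ell(w)$ be the contribution of the remaining rows, and let $\theta'$ be the sum of their squared norms.

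Put $Z=\int e^{\ell(40u)}p(u)\,du$, so that $\mathbb E_\varepsilon Z=1$. Substitute $u\mapsto u+w/40$ and apply Jensen's inequality and Lemma 2. For every $w$,

$$\log Z\ge\int\ell(w+40u)\,p(u)\,du-T(w/40)\ge\ell(w)-8000\,\theta'-T(w/40).$$

Since $\mathbb E\log Z\le0$, we obtain $2\,\mathbb EG_v\le\sum_j\min\{1,16000\,\theta_j\}\le16001\,d$. ∎

### Small and Large Variances

The statements in this part hold for every $y$. Suppose that $\Sigma\succeq0$ and $\Sigma A\Sigma=\Sigma$. A unit eigenvector $e$ of $\Sigma$ with eigenvalue $\lambda>0$ has $e^\top Ae=1/\lambda$. Hence every spectral projector $P$ of $\Sigma$ satisfies

$$\operatorname{tr}A\Sigma P=\operatorname{rank}\Sigma P.\tag{5}$$

If $P$ is the projector for $[0,\lambda]$, then $S=\Sigma P$ satisfies $S^{1/2}(H+I)S^{1/2}\preceq(1+\lambda)I$, because $H\preceq A$. Thus $S\preceq(1+\lambda)(H+I)^{-1}$, and

$$\operatorname{tr}H\Sigma P\le(1+\lambda)d.\tag{6}$$

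Next, for any $z\succeq0$ and $0<\delta\le1$,

$$\Pi_z(v)\le W(v)/\delta+\delta\sum_{i:\,z_i<\delta^2}c_i.\tag{7}$$

Indeed, if $z_i\ge\delta^2$, then $\omega_i(z_i+x)\le\omega_i(1+x)/\delta$ by (1). If $z_i<\delta^2$, the $i$th term exceeds its value at $z_i=\delta^2$ by at most $\frac12\int_0^{\delta^2}\omega_i\le c_i\delta$.

**Lemma 5** *At a fixed point of rank $k$, for all $v$ and $0<\delta\le1/4$,*

$$\Pi_z(v)\le W(v)/\delta+\delta\big(3(n-k)+4d\big).$$

*If $k=n$, then also $\operatorname{tr}H\Sigma\ge d/4$.*

*Proof.* Let $P$ be the spectral projector of $\Sigma$ for $[0,\frac14]$, and let $N$ be its rank. Put $\rho_i=b_i^\top Pb_i$ and $a_i=b_i^\top\Sigma Pb_i\le\rho_i/4$. Then $\sum_ic_i\rho_i=N$ and

$$x_i\ge z_i\ge(1-\rho_i)/4+a_i.$$

The right side is at most $1/4$. If $a_i>0$, then (1) gives

$$\omega_i(x_i)\,a_i\le\frac{c_ia_i}{\sqrt{(1-\rho_i)/4+a_i}}\le\frac{c_i\rho_i}2,$$

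because the middle expression increases with $a_i$. By (5), $N-(n-k)\le\operatorname{tr}H\Sigma P+N/2$. With (6),

$$N\le2(n-k)+2\operatorname{tr}H\Sigma P\le2(n-k)+\tfrac52d.$$

A site with $z_i<1/16$ has $\rho_i>3/4$. The $c_i$ of these sites therefore sum to at most $4N/3$, and (7) gives the first claim. For $k=n$,

$$d\le N+\operatorname{tr}H(I-P)\le2\operatorname{tr}H\Sigma P+4\operatorname{tr}H\Sigma(I-P)\le4\operatorname{tr}H\Sigma.\qquad∎$$

To measure large variances, set $L=4096$ and

$$Y(z):=\sum_{i:\,z_i>L}z_i\,\omega_i(z_i),\qquad D:=\sum_{i:\,x_i>0}\omega_i(x_i)\,\mu_i^2.$$

Since $\omega_i$ is nonincreasing, $D\le2\Pi_z(\hat u)$.

**Lemma 6** *Let $\hat u,x,A$ be computed from $z$ by (2) and (3). Let $\Sigma\succeq0$ satisfy $\Sigma A\Sigma=\Sigma$, with $\Sigma b_i=0$ whenever $x_i=0$. Suppose that $0\le z_i^+\le2\,b_i^\top\Sigma b_i$ for all $i$. Then, with $U=D+Y(z)$,*

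$$Y(z^+)\le U/2,\qquad T(\hat u/40)\le U/8,\qquad\operatorname{tr}H\Sigma\le U+1025\,d.$$

*Proof.* Put $F=\sum_{i:\,x_i>2L}x_i\omega_i(x_i)$. If $x_i>2L$, then either $\mu_i^2\ge x_i/2$ or $z_i\ge x_i/2>L$. Hence $F\le2U$.

Let $P$ be the spectral projector of $\Sigma$ for $(1024,\infty)$, and let $N$ be its rank. By (1), sites with $0<x_i\le512^2$ have $\omega_i(x_i)\ge c_i/512$. Sites with $x_i>512^2$ have $x_i\omega_i(x_i)\ge512c_i$, so their $c_i$ sum to at most $F/512$. Sites with $x_i=0$ have $Pb_i=0$. Therefore

$$\frac N{1024}\ge\operatorname{tr}AP\ge\frac{N-F/512}{512},$$

which gives $N\le F/256$. The third claim now follows from (5) and (6).

For the first claim, consider a site with $z_i^+>L$. It satisfies $b_i^\top\Sigma Pb_i\ge z_i^+/2-1024\ge z_i^+/4$. There are two cases.

- If $x_i\le64z_i^+$, then (1) gives $z_i^+\omega_i(z_i^+)\le32\,\omega_i(x_i)\,b_i^\top\Sigma Pb_i$. By (5), these terms sum to at most $32N\le F/8$.
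- If $x_i>64z_i^+$, then (1) gives $z_i^+\omega_i(z_i^+)\le x_i\omega_i(x_i)/8$. These terms also sum to at most $F/8$.

Thus $Y(z^+)\le F/4\le U/2$.

Finally, apply Lemma 1 with $a=\mu_i/40$ and $x=x_i$. Bound the minimum by $a^2$ if $x_i\le2L$, and by $|a|\le\sqrt{x_i}/40$ otherwise. Sites with $x_i=0$ contribute nothing. This gives

$$T(\hat u/40)\le\frac{\sqrt{2L}+1/2}{1600}\,D+\frac F{40}\le\frac U8.\qquad∎$$

### Proof of Theorems 1 and 2

Write $y=f+\varepsilon$. Optimality in (2) and convexity of $\Pi_z$ give, for every $v$,

$$\|y-X\hat u\|^2+2\Pi_z(\hat u)+\|X(\hat u-v)\|^2\le\|y-Xv\|^2+2\Pi_z(v).$$

Expand the squares, and use $D\le2\Pi_z(\hat u)$, the definition of $G_v$ and Lemma 6. We obtain

$$\|X\hat u-f\|^2+\tfrac34D\le\Delta+\tfrac14Y(z),\qquad\Delta:=\|Xv-f\|^2+2\Pi_z(v)+2G_v.\tag{8}$$

At a fixed point we may take $z^+=z$ in Lemma 6, so $Y(z)\le D$. Hence

$$\|X\hat u-f\|^2+\tfrac12D\le\Delta.\tag{9}$$

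For fixed $f$ and $v$, take expectations, apply Lemmas 3–5, and optimize over $\delta\in(0,\frac14]$. This proves the second inequality of Theorem 2.

Now let $f=Xu$, with $u$ drawn from the prior. Suppose that for some number $\nu\ge0$, the variances always satisfy

$$\Pi_z(v)\le3\big[W(v)/\delta+\delta(3\nu+4d)\big]\quad\text{for all }v\text{ and }0<\delta\le\tfrac14.\tag{10}$$

Choose $v=\delta H(I+\delta H)^{-1}u$, which is independent of $\varepsilon$. Then

$$\|X(v-u)\|^2+\|v\|^2/\delta=u^\top H(I+\delta H)^{-1}u.$$

By Lemma 2, and Lemma 4 applied conditionally on $u$,

$$\mathbb E\Delta\le30\sum_j\frac{\theta_j}{1+\delta\theta_j}+18\,\delta\nu+16007\,d.$$

If $d\ge1/2$, bound the sum by $d/\delta$ and take $\delta=1/(4\sqrt{1+\nu})$. If $d<1/2$, then all $\theta_j<1$, so the sum is at most $2d$, and we take $\delta=d/(2+2\nu)$. In both cases,

$$\mathbb E\Delta\le C\sqrt{1+\nu}\;d.\tag{11}$$

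By Lemma 5, condition (10) holds with $\nu=n-k$. The risk bounds in both theorems follow from (9), (11) and Lemma 3.

For $k=n$, Lemmas 3 and 5 give $\operatorname{tr}H\Sigma\ge R_*/40$. Lemma 6 gives $\operatorname{tr}H\Sigma\le2D+1025\,d$, and $\mathbb ED\le Cd$ by (9) and (11). This completes Theorem 1. ∎

### Proof of Theorem 3

For $y=0$ the mean is zero, so the exact solution has precision matrix $A^\circ=H+\sum_i\omega_i(z_i^\circ)b_ib_i^\top$. Suppose that $z^t\succeq\beta_tz^\circ$ with $\beta_t\le1$. By (1), $A_t\preceq\beta_t^{-1/2}A^\circ$, so we may take $\beta_{t+1}=\sqrt{\beta_t}/2$. Starting from $\beta_0=\beta$, this gives $4\beta_t=(4\beta)^{2^{-t}}$.

Thus $\beta_t\ge1/8$ for $t\ge t_0:=\lceil\log_2\log_2(1/\beta)\rceil$. For these $t$, (1) gives $\Pi_{z^t}\le\sqrt8\,\Pi_{z^\circ}$. Lemma 5, applied to $z^\circ$, shows that (10) holds with $\nu=0$. For $t<t_0$, it holds with $\nu=n$, by (7). Choosing $v$ as above at each step, (11) gives

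$$\mathbb E\Delta_t\le C\sqrt n\,d\quad(t<t_0),\qquad\mathbb E\Delta_t\le Cd\quad(t\ge t_0).$$

Write $Y_t=Y(z^t)$, so that $Y_0=0$. By (8), $D_t\le\frac43\Delta_t+\frac13Y_t$. Lemma 6 then gives

$$Y_{t+1}\le\tfrac12(Y_t+D_t)\le\tfrac23(Y_t+\Delta_t).$$

Hence $\mathbb EY_t\le2Cd\,\big(1+(2/3)^{t-t_0}\sqrt n\big)$ for $t\ge t_0$. This is at most $4Cd$ once $t\ge t_0+\log_2n$. The claim follows from (8) and Lemma 3. ∎

### Proof of Theorem 4

We drop the normalization. For (a)–(c), take $B=I$ and $V_i(s)=|s|$. Put $\alpha^2=\kappa/(2n)$, so that $\alpha^2k\le1/2$ and $\alpha^{-2}\ge2\kappa$. Let the columns $X_i$ of $X$ have norm at most $\alpha$, and let $\|X\|_F^2\ge n\alpha^2/2$.

At a fixed point, put $\gamma_i=\sqrt{x_i}$ and $r_i=X_i^\top(y-X\hat u)$. Optimality in (2) gives $\hat u_i=\gamma_ir_i$. By (5),

$$k\ge\sum_{i:\,\gamma_i>0}z_i/\gamma_i=\sum_i\gamma_i(1-r_i^2).$$

Let $e=\|X(\hat u-u)\|$ and $g=\max_i|X_i^\top\varepsilon|/\alpha$, so that $|r_i|\le\alpha(e+g)$. If $\alpha(e+g)\le1/2$, then $\sum_i\gamma_i\le4k/3$, and

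$$\|X\hat u\|\le\alpha\sum_i\gamma_i|r_i|\le\tfrac43\alpha^2k\,(e+g)\le e+g.$$

In that case $\|Xu\|\le2(e+g)$. In all cases, therefore,

$$e+g\ge\tfrac12\min\{\|Xu\|,1/\alpha\}.$$

We have $\mathbb E\|Xu\|^2=2\|X\|_F^2\ge\kappa/2$. Linear forms in $u$ have kurtosis at most six, so $\mathbb E\|Xu\|^4\le6(\mathbb E\|Xu\|^2)^2$. By the Paley–Zygmund inequality, $\|Xu\|^2\ge\kappa/4$ with probability at least $1/24$. Thus

$$R(\hat u)\ge\kappa/768-\mathbb Eg^2.\tag{12}$$

Since $R(\hat u)\ge R_*$ always holds, it suffices to prove each bound when the claimed ratio is large.

**(a)** Take $X=\alpha\mathbf 1^\top$. Then $\mathbb Eg^2=1$, and $R_*\le1$ because $y$ estimates $Xu$ with risk one. Apply (12).

**(b)** Take the model of (a) for rank zero in dimension $n-k$. Append $k$ unobserved coordinates with the same sites. A MAP estimate together with $\Sigma=0\oplus I_k$ is a fixed point of rank $k$. Both risks are unchanged by the appended coordinates.

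**(c)** Let $(Xu)_j=\alpha n^{-1/2}\sum_{i\le j}u_i$ for $j\le n$. In the variable $Xu$, this is denoising under a total variation prior with the left boundary value fixed at zero. Doob's inequality gives $\mathbb Eg^2\le4$. Averaging $y$ over blocks of length $\ell=\lceil n/\sqrt\kappa\rceil$ shows that

$$R_*\le\lceil n/\ell\rceil+2\ell\alpha^2\le4\sqrt\kappa.$$

Apply (12).

**(d)** Take $B=I$, $X=\alpha\mathbf 1^\top$ with $\alpha=n^{-1/4}$, and

$$e^{-V_i(s)}=\max\{2n\,e^{-n^2s^2/2},\ e^{-s^2/2}\}.$$

Then $V_i(\sqrt x)$ is concave and increasing. As a function of $1/\gamma_i$, the term $h_i$ is infinite below $1$, affine on $[1,n^2]$ and constant thereafter. The rest of $\phi$ is strictly increasing and strictly concave in $1/\gamma_i$. Every minimizer therefore has $\gamma_i\in\{n^{-2},1\}$.

If $j$ sites have $\gamma_i=1$, then $e^{-\phi/2}$ is proportional to

$$2^{-j}\,N\big(y\,\big|\,0,\ 1+\alpha^2[j+(n-j)n^{-2}]\big).$$

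For $\alpha|y|\le1$, the logarithm of the Gaussian factor increases by at most $1/2$ per unit of $j$. The optimum is then $j=0$, which gives $|X\hat u|\le|y|/2$ and $|X(\hat u-u)|\ge|y|/2-|\varepsilon|$.

The $u_i$ have bounded fourth moments and variance tending to $1/3$, so $\alpha y$ converges in law to $N(0,1/3)$. The event $1/2\le\alpha|y|\le1$ thus has probability bounded below. Hence $R(\hat u)\ge c\sqrt n$ for large $n$, while $R_*\le1$. ∎
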